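# Trading width for resolution in quantized random neural nets

Claude

*Autonomous unpublished manuscript*

*MSC:* 41A46, 62M45, 68Q32

*Keywords:* Quantized neural networks; Random features; Lattices; Generalizability

## Abstract

A ReLU network with frozen Gaussian hidden weights and output weights in $\Delta\mathbb Z$ ranges over a random lattice of functions. We ask how many extra neurons make up for a coarse step $\Delta$. The targets are bounded mixtures of Gaussian ReLU features on the unit sphere of $\mathbb R^d$. We show that matching the worst-case $L^2$ error of $M$ neurons with real output weights takes

$$N\asymp M(1+\Delta M)^{\kappa}\ \text{ neurons},\qquad \kappa=\min\Big\{\frac d2,\ \frac{2(d-1)}3\Big\}.$$

This holds up to constants for $d\ge5$ and up to logarithmic factors for $2\le d\le4$. The lower bound covers all grid weights, however large, and hence every training algorithm. The upper bound is constructive. It uses nearly equal pairs of neurons when $d\ge4$ and larger clusters when $d\le3$. As a consequence, we determine the minimax generalization error jointly in the sample size, the width and the resolution.

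## 1. Introduction

Quantization makes a neural network cheaper to store and evaluate by restricting its weights to a grid. The designer must then choose both the step of the grid and the size of the network. A larger network has more weights to round, but it also offers more ways for the rounding errors to cancel.

Hernandez, Taslimi, Lee, Liu, and Pardalos (2023) study ReLU networks with skip connections and weights in $\Delta\mathbb Z$. Their guarantees for computable solutions start from an initial network in which the input weights are independent Gaussians and only the output weights are fitted. Their Theorem 2.17 charges for quantization with a term proportional to $\Delta^2$ times the number of neurons. In their synthetic experiments, neither size nor resolution had a visible effect.

We ask what resolution really costs in that initial network. Once its output weights are quantized, the network ranges over the lattice generated by $N$ random neurons. Two things about this lattice appear to be unknown.

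- *Gap 1.* At a fixed step $\Delta$, every nonzero output weight is much larger than the weights of order $1/N$ used in random feature approximation. It is unclear whether the lattice approaches the target as $N$ grows, and at what rate.
- *Gap 2.* The usual lower bounds count dimensions or bits. A dimension count ignores $\Delta$, and a bit count does not apply to an unbounded grid. Neither rules out accurate networks built on accidental cancellations.

This paper closes both gaps for the target class used by Hernandez et al. For $d\ge5$, the worst-case error is of order

$$N^{-\frac{d+2}{2(d-1)}}+\Big(\frac{\Delta^{d/2}}{N}\Big)^{\frac1{d-1}}$$

whenever this quantity is at most one. The first term is the rate for real weights. The second is the price of quantization, and it decreases with the width. Below dimension four the second exponent changes, because a different kind of cancellation becomes cheapest.

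The main step is a bound on the number of integer combinations of random neurons that nearly vanish. It shows that no cancellation pattern substantially improves on the two used by our algorithm.

Sections 1.1 and 1.2 discuss earlier work and fix notation. Section 2 states the results, Section 3 concludes, and the Appendix contains the proofs.

### 1.1. Related works on quantized and random networks

Rahimi and Recht (2008) proved the rate $N^{-1/2}$ for bounded mixtures of random features with real output weights. For ReLU features with directions on an $m$-dimensional sphere, the optimal exponent is $\frac12+\frac3{2m}$. It originates in the approximation of zonoids (Bourgain, Lindenstrauss, & Milman, 1989; see also Bach, 2017). Liu, Mao, and Xu (2025) attain it with fixed directions, and with random directions up to a logarithm. These results describe the limit $\Delta\to0$ of our problem.

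Approximation by quantized networks is studied by Ding, Liu, Xiong, and Shi (2018), Güntürk and Li (2021), Ou, Schenkel, and Bölcskei (2024), and Soltanalian (2026). In those works the hidden computation is designed, and depth can supply precision. Maly and Saab (2022) bound the error of rounding a wide layer on a fixed finite data set.

For random features, Zhang, Kannan, Cloninger, and Saab (2021) quantize the feature values, while Akhtiamov, Ghane, and Hassibi (2025) quantize every layer except the last. Zhang, Tang, Liang, and Zou (2026) and Wang and Mahoney (2026) derive precision scaling laws for stochastic gradient descent. We quantize the last layer and optimize over all algorithms.

The closest lower bound that we know is due to Ferré, Giroire, Mallmann-Trenn, and Natale (2026). They show that approximating one neuron uniformly within $\varepsilon$, by deleting neurons from a random network, requires width $\Omega(1/\varepsilon)$. Like ours, their proof is a first-moment bound on cancellations. It concerns coefficients in $\{0,1\}$ and a single target. To our knowledge, matching bounds in width and resolution were not previously available for a quantized output layer over random ReLU features.

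Several of our tools are borrowed. Carrying a rounding error forward is the principle of Sigma–Delta quantization (Daubechies & DeVore, 2003). Random subset sums (Lueker, 1998) were applied to pruning by Pensia et al. (2020), and Becchetti et al. (2022) treat their multidimensional form by second moments. Lemma A.1 adapts the Radon-transform view of ReLU networks (Ongie, Willett, Soudry, & Srebro, 2020). The lower bound uses the sine-Gordon representation of a gas of charges (see Fröhlich, 1976), random dyadic grids (Nazarov, Treil, & Volberg, 2003), and, for $d=2$, a determinant estimate in the style of Berman (1973). We prove the versions that we need.

### 1.2. Notation and network architecture

Fix $d\ge2$ and put

$$m=d-1,\qquad s=\frac{m+3}{2},\qquad \kappa=\min\Big\{\frac d2,\frac{2m}3\Big\}.$$

Constants $c,C>0$, and those implied by $\asymp$, depend only on $d$. Inputs $x=(x_1,x')$ lie on the unit sphere of $\mathbb R^d$. We write $\|\cdot\|$ for the $L^2$ norm under the uniform probability measure, $\operatorname{dist}$ for the corresponding distance, and $|\cdot|$ for the Euclidean norm. The standard Gaussian density on $\mathbb R^d$ is $\varphi$, and $\sigma(t)=\max\{t,0\}$.

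For a signed measure $\nu$ on $\mathbb R^m$, we write $\nu(\psi)=\int\psi\,d\nu$ and denote its total variation by $\|\nu\|_{TV}$. Sobolev norms of measures and functions are given by $\|\nu\|_{H^t}^2=\int|\hat\nu(\zeta)|^2(1+|\zeta|^2)^t\,d\zeta$.

Let $u_1,\dots,u_N$ be independent with density $\varphi$. We consider the networks

$$F(x)=w^\top x+\Delta\sum_{k=1}^N a_k\,\sigma(u_k^\top x),\qquad a\in\mathbb Z^N. \tag{1.1}$$

This is the network initialized by Algorithm 1 of Hernandez et al. (2023), with the output weights of its hidden neurons placed on their grid. In their notation, $N=(L-1)K$.

Let $\mathcal N_\Delta^+$ be the set of functions (1.1) with arbitrary $w\in\mathbb R^d$. Let $\mathcal N_\Delta$ be the subset with $w=0$, and let $\mathcal N^{\rm ter}_\Delta$ be the further subset with $a\in\{-1,0,1\}^N$. Our lower bounds allow any $w$ and our upper bounds use $w=0$, so it does not matter whether $w$ is quantized.

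## 2. Main results

### 2.1. The width needed at a given resolution

We use the function class in Assumption 2.7 of Hernandez et al. (2023).

**Assumption 2.1.** The target $g$ belongs to

$$\mathcal G=\Big\{x\mapsto\int C_g(u)\,\sigma(u^\top x)\,\varphi(u)\,du\ :\ \sup_u|C_g(u)|\le1\Big\}.$$

Every such target satisfies $|g|\le(2\pi)^{-1/2}$. For a set $\mathcal N$ of networks, let $\mathcal E(\mathcal N)=\sup_{g\in\mathcal G}\operatorname{dist}(g,\mathcal N)$. For $M,\Delta>0$, define

$$N_*=N_*(M,\Delta)=M(1+\Delta M)^\kappa,\qquad \ell=\ln(2+M+\Delta M).$$

**Theorem 2.2.** *There is a constant $C$ such that the following hold for all $M\ge1$ and $\Delta>0$.*

*(a) Suppose that $N\ge CN_*$ if $d\ge4$, and $N\ge CN_*\ell^{10}$ if $d\le3$. Then*

$$\mathbb E\big[\mathcal E(\mathcal N_\Delta)^2\big]\le CM^{-2s/m}.$$

*(b) Suppose also that $\Delta M\ge1$ and, if $d\ge4$, that $N\ge CN_*\ell$. Then the same bound holds for $\mathcal N_\Delta^{\rm ter}$.*

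**Theorem 2.3.** *There is a constant $c>0$ such that the following holds for all $M\ge1$ and $\Delta>0$. Suppose that $N\le cN_*$ if $d\ge5$, and $N\le cN_*\ell^{-8}$ if $d\le4$. Then there is a nonrandom finite set $\mathcal G_0\subset\mathcal G$ such that*

$$\mathcal E(\mathcal N_\Delta^+)^2\ \ge\ \frac1{\#\mathcal G_0}\sum_{g\in\mathcal G_0}\operatorname{dist}(g,\mathcal N_\Delta^+)^2\ \ge\ cM^{-2s/m} \tag{2.1}$$

*with probability at least $1-e^{-M}$ if $d\ge3$, and at least $1-1/(2M)$ if $d=2$.*

**Corollary 2.4.** *Let*

$$e(N,\Delta)=\min\Big\{1,\ N^{-s/m}+(\Delta^\kappa/N)^{\frac{s}{m(1+\kappa)}}\Big\}.$$

*For $d\ge5$, all $N\ge1$ and all $\Delta>0$,*

$$c\,e(N,\Delta)\le\mathbb E\,\mathcal E(\mathcal N_\Delta^+)\le\big(\mathbb E\,\mathcal E(\mathcal N_\Delta)^2\big)^{1/2}\le C\,e(N,\Delta).$$

*For $d\le4$, the same holds up to a fixed power of $\ln(2+N+\Delta)$.*

**Table 1.** The two terms of $e(N,\Delta)$.

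| $d$ | $\kappa$ | Real weights | Price of quantization |
|---|---|---|---|
| $2$ | $2/3$ | $N^{-2}$ | $\Delta^{4/5}N^{-6/5}$ |
| $3$ | $4/3$ | $N^{-5/4}$ | $\Delta^{5/7}N^{-15/28}$ |
| $\ge4$ | $d/2$ | $N^{-(d+2)/(2d-2)}$ | $\Delta^{d/(2d-2)}N^{-1/(d-1)}$ |

**Remark 2.5.** The following statements hold up to the constants and logarithms above.

1. The error $M^{-s/m}$ is that of $M$ neurons with real output weights. Quantization is free when $\Delta\le1/M$. Beyond this point, each doubling of $\Delta$ multiplies the required width by $2^\kappa$.
2. The error tends to zero with $N$ at every fixed resolution.
3. When $\Delta M\ge1$, the three levels $\{-\Delta,0,\Delta\}$ are as good as the entire grid.

### 2.2. A quantization algorithm that attains the bound

Split $\mathbb R^d$ into the $2d$ cones over the faces of the cube $[-1,1]^d$. Each cone is treated separately, using its own neurons. By symmetry, we describe only the cone

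$$u=q(1,\xi),\qquad q>0,\quad \xi\in D=[-1,1]^m.$$

Let $1/\rho$ be a positive integer, write $\xi=\rho z$, and define

$$T_\rho\nu(x)=\rho^m\int\sigma(x_1+\rho z^\top x')\,d\nu(z).$$

Since $du=q^m\,dq\,d\xi$, this cone contributes $T_\rho\mu$ to $g$, where $\mu$ has density

$$z\mapsto\int_0^\infty C_g\big(q(1,\rho z)\big)\,q^d\,\varphi\big(q(1,\rho z)\big)\,dq,\qquad z\in\rho^{-1}D. \tag{2.2}$$

This density is bounded by a constant. Conversely, every signed density on $\rho^{-1}D$ bounded by a sufficiently small constant has the form (2.2), with $|C_g|\le1$ and $C_g=0$ outside the cone.

Divide $\rho^{-1}D$ into $M_0=(2/\rho)^m$ unit cubes $Q_1,\dots,Q_{M_0}$, called *cells*, ordered so that consecutive cells share a face. Let $\mu_j$ be the restriction of $\mu$ to $Q_j$.

Let $\mathcal P$ be the space of polynomials of degree at most $d$ on $\mathbb R^m$, and let $J=\dim\mathcal P$. Fix $J$ points of $(1/4,1/2)^m$ at which interpolation by $\mathcal P$ is uniquely solvable. Their translates $z_{j,1},\dots,z_{j,J}$ in $Q_j$ are the *nodes* of that cell, with Lagrange polynomials $p_{j,i}$. Put

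$$\Pi_j\nu=\sum_{i=1}^J\nu(p_{j,i})\,\delta_{z_{j,i}}.$$

Then $\nu-\Pi_j\nu$ annihilates $\mathcal P$.

Given $M$ and $\Delta$, take $1/\rho=\lceil(4JM)^{1/m}\rceil$. Let $\Delta'$ be the least positive multiple of $\Delta$ for which $\lambda:=\Delta'\rho^{-m}\ge4J$. Then

$$M_0\asymp M,\qquad 4J\le\lambda\le C(1+\Delta M),\qquad \Delta'=\Delta\ \text{ if }\Delta M\ge1. \tag{2.3}$$

A neuron $u=q(1,\rho z)$ with output weight $\Delta'$ computes $T_\rho(\lambda q\delta_z)$. A typical neuron therefore carries mass of order $\lambda$, whereas each cell of the target has mass $O(1)$.

We need two constants depending only on $d$. Choose an integer $B$ such that $|(R+\mu_j)(p_{j,i})|\le B-1$ whenever $R$ is zero or has masses in $[-1,1]$ at the nodes of $Q_{j-1}$. Then choose $\varepsilon_0\in(0,1)$ such that every measure $\nu$ on $Q_j$ with $\|\nu\|_{H^{-s}}\le\varepsilon_0$ satisfies $\max_i|\nu(p_{j,i})|\le1/(4BJ)$.

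**Definition 2.6.** A *virtual neuron* at a node $z_0$ is a measure $\pi=\lambda\sum_k\pm q_k\delta_{z_k}$, formed from distinct neurons in the same cell, such that $\|\pi-\delta_{z_0}\|_{H^{-s}}\le\varepsilon_0$.

---

**Algorithm 1.** Quantization with virtual neurons

**Step 1.** Search each cell for $B$ virtual neurons at every node, all using disjoint sets of neurons. The search is specified in Appendix A.2. Call the cell *good* if it succeeds and *bad* otherwise. Set $R_0=0$.

**Step 2.** For $j=1,\dots,M_0$, compute $t_i=(R_{j-1}+\mu_j)(p_{j,i})$ and choose $\pi_j$ as follows.

- If the cell is bad, let $\pi_j=0$.
- If it is good and $|t|_\infty\le B-1$, round each $t_i$ to a nearest integer $k_i$. For each $i$, add $|k_i|$ of the virtual neurons at node $i$, with the sign of $k_i$.
- Otherwise, select one virtual neuron $\pi^{(i)}$ at each node and let $P_{i'i}=\pi^{(i)}(p_{j,i'})$. Round $P^{-1}t$ coordinatewise to $k\in\mathbb Z^J$, and let $\pi_j=\sum_ik_i\pi^{(i)}$.

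Carry $R_j=\Pi_j(R_{j-1}+\mu_j-\pi_j)$ to the next cell.

**Step 3.** If $d\le3$, add one more group $\pi_{M_0+1}$ of neurons in the last cell to cancel the remaining total mass, as in Appendix A.2.

**Step 4.** Output $T_\rho\sum_j\pi_j$.

---

**Remark 2.7.** The two exponents in $\kappa$ correspond to two ways of making a virtual neuron from the roughly $N/M$ neurons in a cell.

1. A pair has a suitable difference with probability of order $\lambda^{-d}$. Such a pair exists once $(N/M)^2\gtrsim\lambda^d$.
2. In a cluster of diameter $h$, signs can be chosen to give the desired mass and first moment. The remaining error is about $\lambda h^{3/2}$. Sufficiently tight clusters exist once $N/M\gtrsim\lambda^{2m/3}$, up to logarithms.

The two costs agree at $d=4$.

### 2.3. Counting networks that nearly vanish

Let $\phi_u(x)=|u^\top x|/2$ be the even part of a neuron. Theorem 2.3 rests on a bound for the theta series

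$$\Theta(\beta)=\sum_{a\in\mathbb Z^N}\exp\Big(-\beta\Big\|\sum_{k=1}^Na_k\phi_{u_k}\Big\|^2\Big).$$

**Proposition 2.8.** *Let $d\ge3$, $\beta>0$ and $0<\rho\le1$. Put*

$$X=N\rho^m(\beta\rho^3)^{-\kappa/2}\Lambda,$$

*where $\Lambda=1$ for $d\ge5$ and $\Lambda=\ln^8(e+N\rho^m)$ for $d=3,4$. If $X\le c$, then*

$$\mathbb E\,\Theta(\beta)\le\exp(CX\rho^{-m}).$$

### 2.4. Generalizability at a given resolution

Suppose that we observe $n$ independent copies of $(x,y)$, independent of the $u_k$. Here $x$ is uniform on the sphere, $y\in\{-1,1\}$, and $\mathbb E[y\mid x]=g(x)$ for some $g\in\mathcal G$. The excess squared risk of a network $F$ is $\|F-g\|^2$.

**Theorem 2.9.** *Let $d\ge5$. For all $n,N\ge1$ and $\Delta>0$,*

$$\inf_{\widehat F}\ \sup_{g\in\mathcal G}\ \mathbb E\|\widehat F-g\|^2\asymp\min\Big\{1,\ n^{-\frac{d+2}{2d+1}}+N^{-\frac{d+2}{d-1}}+\Big(\frac{\Delta^d}{N^2}\Big)^{\frac1{d-1}}\Big\}.$$

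*The infimum is over all procedures that see the data and the $u_k$ and return a member of $\mathcal N_\Delta$. The same holds for $\mathcal N^+_\Delta$. For $d\le4$, the minimax risk is $n^{-(d+2)/(2d+1)}+e(N,\Delta)^2$, up to a fixed power of $\ln(2+N+\Delta)$.*

**Remark 2.10.**

1. For $d\ge5$, real weights attain the optimal statistical rate at width $M\asymp n^{(d-1)/(2d+1)}$. Integer weights need, and suffice at, width of order $M^{(d+2)/2}$.
2. A loss that is sensitive to scale is essential. Since $\mathcal N_\Delta=\Delta\mathcal N_1$, the set of classifiers $\operatorname{sign}F$ does not depend on $\Delta$. Theorem 2.17 of Hernandez et al. (2023) concerns the 0–1 loss and quantizes the hidden weights as well, so it is not a special case of Theorem 2.9.

## 3. Conclusions

Over a frozen Gaussian ReLU layer, width can replace output precision at the rate $N\asymp M(1+\Delta M)^\kappa$. Pairs of neurons attain the optimal exponent from dimension four upward, and larger clusters attain it below dimension four.

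The results are for fixed $d$, and we have not tracked how the constants grow with it. A logarithmic gap remains for $d\le4$. We also leave open the corresponding law in the uniform norm and for other distributions of the hidden weights.

## Appendix

### A.1. Auxiliary lemmas

All signed measures in this subsection are finite and compactly supported in $\mathbb R^m$. Put $I(\nu)^2=\int|\hat\nu(\zeta)|^2|\zeta|^{-m-3}\,d\zeta$.

**Lemma A.1.**

*(a) If $\nu$ annihilates affine functions, then $\|T_\rho\nu\|\le C\rho^{m+3/2}I(\nu)$.*

*(b) If $\nu$ is supported in $D$, then $\|\nu\|_{H^{-s}}\le C\|T_1\nu+w^\top x\|$ for every $w\in\mathbb R^d$.*

*(c) We have $\|\nu\|_{H^{-s}}\le C\|\nu\|_{TV}$ and $\|\delta_z-\delta_{z'}\|_{H^{-s}}\le C|z-z'|$. If $\nu$ is supported within distance $h$ of $z_0$, then*

$$\|\nu\|_{H^{-s}}\le C\big(|\nu(1)|+|\nu(z-z_0)|+h^{3/2}\|\nu\|_{TV}\big).$$

**Proof.** For a positively homogeneous function $F$ of degree one, the substitution $x=(t,e)/\sqrt{1+t^2}$ gives

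$$\|F\|^2=c\int_{S^{m-1}}\int_{\mathbb R}F(t,e)^2(1+t^2)^{-s}\,dt\,de. \tag{A.1}$$

For $m=1$, the outer integral is a sum over $e=\pm1$. If $F=T_1\nu+w^\top x$, then $\partial_t^2F(\cdot,e)$ is the image $\nu_e$ of $\nu$ under $z\mapsto-z^\top e$. Its Fourier transform is $\omega\mapsto\hat\nu(-\omega e)$.

For (a), take $w=0$. Then $F(\cdot,e)$ has compact support. Dropping the weight in (A.1) and using Plancherel's identity and polar coordinates, we obtain

$$\|T_1\nu\|^2\le C\iint|\hat\nu(\omega e)|^2\omega^{-4}\,d\omega\,de=2C\,I(\nu)^2.$$

The statement for $T_\rho$ follows by scaling.

For (b), fix a smooth compactly supported $\chi$ equal to one near $[-\sqrt m,\sqrt m]$. With derivatives in $t$,

$$\nu_e=\chi F''=(\chi F)''-2(\chi'F)'+\chi''F.$$

Hence $\|\nu_e\|_{H^{-2}(\mathbb R)}\le C\|F(\cdot,e)\|_{L^2(\operatorname{supp}\chi)}$. Squaring and integrating over $e$ gives

$$\int|\hat\nu(\zeta)|^2(1+|\zeta|^2)^{-2}|\zeta|^{1-m}\,d\zeta\le C\|F\|^2.$$

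The weight on the left is at least $(1+|\zeta|^2)^{-s}$.

The first two claims of (c) follow from $\int(1+|\zeta|^2)^{1-s}d\zeta<\infty$. For the third, Taylor's formula gives

$$|\hat\nu(\zeta)|\le|\nu(1)|+|\zeta|\,|\nu(z-z_0)|+2\|\nu\|_{TV}\min\{h|\zeta|,h^2|\zeta|^2\}.$$

The square of the minimum has integral $Ch^3$ against $|\zeta|^{-m-3}d\zeta$. □

**Lemma A.2.** *Let each of finitely many measures $\nu_j$ annihilate $\mathcal P$ and be supported within distance $3\sqrt m$ of a point $c_j\in\mathbb Z^m$. Suppose that no point occurs more than twice among the $c_j$. Then*

$$\Big\|T_\rho\sum_j\nu_j\Big\|^2\le C\rho^{2m+3}\sum_j\|\nu_j\|_{H^{-s}}^2.$$

**Proof.** Given a smooth $\psi$, subtract its Taylor polynomial of degree $d$ at $c_j$ and multiply by a cutoff. Since $s\le d+1$, duality gives

$$|\nu_j(\psi)|\le C\|\nu_j\|_{H^{-s}}\sup_{|z-c_j|\le4\sqrt m}|\nabla^{d+1}\psi(z)|. \tag{A.2}$$

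Taking $\psi(z)=e^{-i\zeta^\top z}$ for $|\zeta|\le1$ shows that $I(\nu_j)\le C\|\nu_j\|_{H^{-s}}$.

By scaling and rotation invariance,

$$\int\Big(\cos(\zeta^\top z)-1+\tfrac12(\zeta^\top z)^2\Big)|\zeta|^{-m-3}\,d\zeta=c|z|^3.$$

The $\nu_j$ annihilate affine functions, so the inner product associated with $I$ is

$$\langle\nu_i,\nu_j\rangle_I=c\iint|z-z'|^3\,d\nu_i(z)\,d\nu_j(z').$$

When $|c_i-c_j|\ge10\sqrt m$, apply (A.2) in each variable. Otherwise use the Cauchy–Schwarz inequality. In both cases,

$$|\langle\nu_i,\nu_j\rangle_I|\le C(1+|c_i-c_j|)^{1-2d}\,\|\nu_i\|_{H^{-s}}\|\nu_j\|_{H^{-s}}.$$

The kernel on the right has bounded row sums because $2d-1>m$. Thus $I(\sum\nu_j)^2\le C\sum\|\nu_j\|_{H^{-s}}^2$, and Lemma A.1(a) applies. □

**Lemma A.3.** *Let $1/\rho$ be a positive integer and $M_0=(2/\rho)^m$. There is a linear map $\omega\mapsto g_\omega$ from $\mathbb R^{M_0}$ to even functions such that $g_\omega\in\mathcal G$ for all $\omega\in\{-1,1\}^{M_0}$, and*

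$$\|g_\omega\|\asymp\rho^{m+3/2}|\omega|\qquad\text{for all }\omega\in\mathbb R^{M_0}.$$

**Proof.** Let $b\ne0$ be a small multiple of a derivative of order $d+1$ of a smooth bump supported in $(0,1)^m$. It annihilates $\mathcal P$. Let $b_j$ be its translate to the cell $Q_j$, and set $g_\omega=T_\rho(\sum\omega_jb_j\,dz)$.

The converse statement after (2.2) gives membership in $\mathcal G$. Since $\sigma(t)=(t+|t|)/2$ and the $b_j$ annihilate affine functions, $g_\omega$ is even. Lemma A.2 gives the upper bound.

For the lower bound, write $g_\omega=T_1(\psi\,d\xi)$ with $\psi(\xi)=\sum\omega_jb_j(\xi/\rho)$. The supports are disjoint, so $\int\psi^2=c\rho^m|\omega|^2$ and $\|\psi\|_{H^t}\le C\rho^{m/2-t}|\omega|$ for $t=0$ and $t=d$. Hölder's inequality extends this to $t=s$. Now use $\int\psi^2\le C\|\psi\|_{H^s}\|\psi\|_{H^{-s}}$ and Lemma A.1(b). □

### A.2. Proof of Theorem 2.2

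**Proof.** Steps 1–3 find the virtual neurons. Step 4 bounds the error of Algorithm 1.

**Step 1: Poissonization.** Extend the $u_k$ to an infinite independent sequence, and use the first $N'$ of them, where $N'$ is an independent Poisson variable of mean $N/2$. If $N'>N$, return zero. This contributes at most $e^{-cN}\le CM^{-2s/m}$ to the expected squared error. We may therefore work with the Poisson process.

Split it at random into $BJ+1$ independent processes of equal intensity. In each cell, one process is used for each required virtual neuron. The extra process is reserved for Step 3 of the algorithm. After thinning, each process has constant intensity

$$n_0=cN/M$$

in the coordinates $(q,z)\in[1,2]\times\rho^{-1}D$. Fix one process and one node $z_0$. Let $\varepsilon\le1/4$ be a sufficiently small constant.

**Step 2: Pairs, for $d\ge4$.** The region $[1,2]\times(z_0+[0,\varepsilon]^m)$ contains at least $c\lambda^d$ disjoint boxes $[q_0,q_0+2/\lambda)\times S$, where $S$ is a cube of side $\varepsilon/\lambda$. In each box, consider $[q_0,q_0+\varepsilon/\lambda)\times S$ and its translate by $1/\lambda$ in the $q$ direction.

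Suppose that these two sets contain points $(q',z')$ and $(q,z)$, respectively. Then

$$\lambda q\delta_z-\lambda q'\delta_{z'}-\delta_{z_0}=\lambda q'(\delta_z-\delta_{z'})+\big(\lambda(q-q')-1\big)\delta_z+(\delta_z-\delta_{z_0}).$$

By Lemma A.1(c), this has $H^{-s}$ norm at most $C\varepsilon\le\varepsilon_0$. The pair is a virtual neuron.

Put $v=n_0(\varepsilon/\lambda)^d$. A box fails with probability $1-(1-e^{-v})^2\le e^{-c\min\{v,v^2\}}$. If $n_0\ge\lambda^{d/2}$, all boxes fail with probability at most

$$\exp\big(-c\min\{n_0,n_0^2\lambda^{-d}\}\big)\le\exp(-cn_0\lambda^{-d/2}).$$

By (2.3), the hypothesis of (a) makes each cell bad with probability at most $1/2$, independently of the other cells. Under the hypothesis of (b), all cells are good except with probability $CM^{-4}$.

**Step 3: Clusters, for $d\le3$.** Put

$$\eta=\frac{\varepsilon}{\lambda M^5},\qquad k=\lceil d\log_2(1/\eta)\rceil\le C\ell,\qquad h=\Big(\frac{\varepsilon}{\lambda k}\Big)^{2/3}.$$

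Use the coordinates $W=(q,\,q(z-z_0)/h)\in[1,2]\times[0,1]^m$. The corresponding $z$ lie in $z_0+[0,h]^m$, which is inside the cell. The intensity in these coordinates is at least $n_0(h/2)^m$, and we thin it to this value.

Consider a block of $2k$ independent uniform points $W_i$. For nonempty $S\subset\{1,\dots,k\}$, put $D_S=\sum_{i\in S}(W_{2i}-W_{2i-1})$. The coordinates of $D_S$ are independent. Each is a sum of triangular variables, so its density is symmetric, unimodal, at most one, and supported in $[-k,k]$. It gives mass at most $3/4$ to $[-1/2,1/2]$. By unimodality, it is therefore at least $1/(8k)$ on that interval.

Fix $|t|\le1/4$, and let $Y$ count the sets $S$ with $|D_S-(t,0)|_\infty\le\eta$. With $A=(2^k-1)(2\eta)^d\ge1$, we have

$$\mathbb EY\ge(8k)^{-d}A,\qquad \mathbb EY^2\le A+A^2.$$

For the second bound, take distinct $S,S'$ and condition on all differences except one that occurs in exactly one of the two sums. Their joint probability is then at most $(2\eta)^{2d}$. It follows that $\mathbb P(Y>0)\ge\frac12(8k)^{-2d}$.

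With $Ck^{2d+1}$ independent blocks, the failure probability for this $t$ is at most $\eta^2$. Take a union bound over an $\eta$-net of $[-1/4,1/4]$. Except with probability $\eta$, every $(t,0)$ with $|t|\le1/4$ is then within $2\eta$ of some $D_S$ in each coordinate.

The process supplies enough blocks, except with probability $\eta$, if $n_0h^m\ge C'k^{2d+2}$. This condition reads

$$n_0\ge C''\lambda^{2m/3}k^{2d+2+2m/3},$$

and it follows from $N\ge CN_*\ell^{10}$.

Now let $|b|\le J$ and take $t=b/\lambda$. The selected points give a signed sum $\pi=\lambda\sum\pm q_i\delta_{z_i}$. The measure $\nu=\pi-b\delta_{z_0}$ satisfies

$$|\nu(1)|\le2\lambda\eta,\qquad|\nu(z-z_0)|\le C\lambda\eta,\qquad\|\nu\|_{TV}\le5k\lambda.$$

Lemma A.1(c) yields

$$\|\pi-b\delta_{z_0}\|_{H^{-s}}\le C\varepsilon\le\varepsilon_0,\qquad|\pi(1)-b|\le M^{-5}. \tag{A.3}$$

Except with probability $CM^{-4}$, such a $\pi$ exists for every node, every process and every $|b|\le J$. Taking $b=1$ shows that all cells are good.

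**Step 4: The error.** In a good cell, all masses of $R_j$ lie in $[-1,1]$. Under the first rounding rule, they are at most $\frac12+\frac14$ in absolute value. Under the second, $\|P-\mathrm{Id}\|_{\infty\to\infty}\le\frac14$, so they are at most $\frac54\cdot\frac12$. In every cell, good or bad,

$$\|\pi_j\|_{H^{-s}}+\|R_j\|_{TV}\le C(1+\|R_{j-1}\|_{TV}).$$

Let $r_j$ be the number of consecutive bad cells ending at $Q_j$, with $r_0=0$. On $\mathcal P$, the measure $R_j$ agrees with $R_{j-r_j}+\sum_{j-r_j<i\le j}\mu_i$. The latter has total variation at most $C(1+r_j)$ and lies within distance $C(1+r_j)$ of $Q_j$. Evaluating the Lagrange polynomials gives

$$\|R_j\|_{TV}\le C(1+r_j)^{d+1}.$$

The measures $\nu_j=R_{j-1}+\mu_j-\pi_j-R_j$ annihilate $\mathcal P$ and are supported in $Q_j$ and its predecessor. They satisfy

$$\|\nu_j\|_{H^{-s}}\le C(1+r_{j-1})^{d+1},\qquad \mu-\sum_j\pi_j=\sum_j\nu_j+R,$$

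where $R=R_{M_0}$. The function $\xi\mapsto\sigma(x_1+\xi^\top x')$ is bounded and Lipschitz on $D$. Together with Lemma A.2, this gives

$$\Big\|T_\rho\Big(\mu-\sum_j\pi_j\Big)\Big\|^2\le C\rho^{2m+3}\sum_j(1+r_{j-1})^{2d+2}+C\rho^{2m}\big(|R(1)|+\rho\|R\|_{TV}\big)^2. \tag{A.4}$$

The $r_j$ do not depend on the target.

For $d\ge4$, we have $\mathbb P(r_j\ge r)\le2^{-r}$. The expected supremum of (A.4) over $g$ is thus at most $C(\rho^{m+3}+\rho^{2m})\le C\rho^{2s}$, since $m\ge3$.

For $d\le3$, work on the event of Step 3, where all $r_j=0$. Use the reserved process and (A.3), with $b=R_{M_0}(1)$, to choose $\pi_{M_0+1}$. Replace $R$ by $\Pi_{M_0}(R_{M_0}-\pi_{M_0+1})$. This adds one measure $\nu_{M_0+1}$ of bounded $H^{-s}$ norm, and leaves

$$\|R\|_{TV}\le C,\qquad |R(1)|\le M^{-5}\le C\rho.$$

Now (A.4) is at most $C(\rho^{m+3}+\rho^{2m+2})\le C\rho^{2s}$.

On the exceptional events of probability $CM^{-4}$, return zero. This is harmless because $2s/m\le4$. Summing over the $2d$ cones proves (a).

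If all cells are good, induction and the choice of $B$ show that only the first rounding rule is used. Each neuron then appears at most once, with weight $\pm\Delta'$. Since $\Delta'=\Delta$ when $\Delta M\ge1$, this proves (b). □

### A.3. Proof of Theorem 2.3

**Proof.** Apply Lemma A.3 with $1/\rho=\lceil(100M)^{1/m}\rceil$, so that $100M\le M_0\le CM$. The targets $g_\omega$ are even. Replacing a network by its even part $\Delta\sum a_k\phi_{u_k}$ does not increase its distance from any of them.

**Step 1: The case $\Delta M\le1$.** For small $c$, the hypothesis gives $N\le M_0/2$. The even parts lie in a space $V$ of dimension at most $N$. Let $s_i$ be the singular values of $\omega\mapsto g_\omega$, with orthonormal left singular vectors $e_i$. For a uniform sign vector $\omega$,

$$\mathbb E_\omega\operatorname{dist}(g_\omega,V)^2=\sum_is_i^2\operatorname{dist}(e_i,V)^2\ge c\rho^{2m+3}(M_0-N)\ge c\rho^{2s}.$$

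This proves (2.1), with $\mathcal G_0$ indexed by all sign vectors. From now on, let $\Delta M>1$.

**Step 2: Good approximation forces many short vectors.** Take a maximal set $\Omega$ of sign vectors with pairwise Hamming distances greater than $M_0/4$. Hoeffding's bound on the size of a Hamming ball gives $\#\Omega\ge e^{M_0/8}$. Let $\mathcal G_0=\{g_\omega:\omega\in\Omega\}$. By Lemma A.3, there are constants $c_1\le C_1$ such that

$$\|g_\omega\|\le C_1\rho^s,\qquad\|g_\omega-g_{\omega'}\|>2c_1\rho^s$$

for distinct $\omega,\omega'\in\Omega$.

Let $\mathcal A$ be the event that at least half of these targets are at distance less than $c_1\rho^s$ from $\mathcal N_\Delta^+$. Outside $\mathcal A$, inequality (2.1) holds.

On $\mathcal A$, there are at least $\frac12e^{M_0/8}$ distinct integer vectors with $\Delta\|\sum a_k\phi_{u_k}\|\le2C_1\rho^s$. Choose $\beta=\Delta^2M_0/(64C_1^2\rho^{2s})$. Then

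$$\beta\rho^3\asymp(\Delta M)^2,\qquad \Theta(\beta)\ge\tfrac12e^{M_0/16}\ \text{ on }\mathcal A. \tag{A.5}$$

**Step 3: The case $d\ge3$.** We have $\ln(e+N\rho^m)\le C\ell$. By (A.5), the quantity $X$ in Proposition 2.8 can be made as small as we wish by decreasing the constant in the hypothesis. Thus $\mathbb E\Theta(\beta)\le e^{M_0/32}$. Markov's inequality gives

$$\mathbb P(\mathcal A)\le2e^{-M_0/32}\le e^{-M}.$$

**Step 4: The case $d=2$.** Write $x=(\cos t,\sin t)$ and $\phi_{u_k}=r_ke_{\theta_k}$, where $e_\theta(t)=|\sin(t-\theta)|/2$. The angles $\theta_k$ are uniform on $\mathbb R/\pi\mathbb Z$. The radii $r_k$ are independent of them, with density $re^{-r^2/2}$.

The sum over $a\ne0$ of the densities of $ar_k$ at $q$ is

$$\sum_{a\ge1}|q|\,a^{-2}e^{-q^2/(2a^2)}\le C,$$

as one sees by splitting the sum at $a=|q|$. Group the integer vectors by their support $S$, and evaluate a Gaussian integral. This gives

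$$\mathbb E[\Theta(\beta)\mid\theta]\le\sum_S(C\beta^{-1/2})^{\#S}(\det\Gamma_S)^{-1/2},$$

where $\Gamma_S$ is the Gram matrix of $(e_{\theta_k})_{k\in S}$.

Let $h_{k,S}$ be the distance from $\theta_k$ to $\{\theta_j:j\in S,\ j<k\}$, or one if this set is empty. On $\mathbb R/\pi\mathbb Z$, we have $e_\theta''+e_\theta=\delta_\theta$. Choose a smooth bump $\psi$ that equals one at $\theta_k$, vanishes at the earlier angles, and satisfies $\|\psi''+\psi\|\le Ch_{k,S}^{-3/2}$. Testing against $\psi''+\psi$ shows that $e_{\theta_k}$ is at distance at least $ch_{k,S}^{3/2}$ from the span of its predecessors. Hence

$$(\det\Gamma_S)^{1/2}\ge\prod_{k\in S}ch_{k,S}^{3/2}.$$

By concavity and subadditivity of $t\mapsto t^{2/3}$,

$$\mathbb E[\Theta(\beta)^{2/3}\mid\theta]\le\sum_S\prod_{k\in S}C\beta^{-1/3}h_{k,S}^{-1}.$$

Let $\mathcal B$ be the event that all angles are at least $\varepsilon=1/(4MN^2)$ apart. Then $\mathbb P(\mathcal B^c)\le1/(4M)$. If $k$ is the $i$th element of $S$, the expectation of $h_{k,S}^{-1}\mathbf 1\{h_{k,S}\ge\varepsilon\}$ given the earlier angles is at most $Ci\ln(e/\varepsilon)\le Ci\ell$. Therefore

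$$\mathbb E\big[\Theta(\beta)^{2/3}\mathbf 1_{\mathcal B}\big]\le\sum_{i=0}^N\binom Ni\,i!\,(C\beta^{-1/3}\ell)^i\le2.$$

The last inequality uses the hypothesis on $N$ and $\beta^{1/3}\asymp M(\Delta M)^{2/3}$. By (A.5),

$$\mathbb P(\mathcal A)\le\frac1{4M}+4e^{-M_0/24}\le\frac1{2M}.\qquad\square$$

### A.4. Proof of Corollary 2.4

**Proof.** Let $\bar M>0$ solve $N_*(\bar M,\Delta)=N$. Then

$$\bar M\asymp\min\{N,(N\Delta^{-\kappa})^{1/(1+\kappa)}\},\qquad e(N,\Delta)\asymp\min\{1,\bar M^{-s/m}\}.$$

Note that $N_*(tM,\Delta)\ge tN_*(M,\Delta)$ for $t\ge1$. Let $t$ be a large constant if $d\ge5$, and a large constant times $\ln^{10}(2+N+\Delta)$ otherwise.

For the upper bound, apply Theorem 2.2 with $M=\bar M/t$ if this is at least one, and use the zero network otherwise. For the lower bound, apply Theorem 2.3 with $M=\max\{1,t\bar M\}$. Its conclusion holds with probability at least $1/2$. □

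### A.5. Proof of Proposition 2.8

**Proof.** Steps 1 and 2 reduce the problem to one coefficient size and to directions that avoid the boundaries of a dyadic grid. Step 3 shows that a small network must nearly cancel in every dyadic cube. Steps 4 and 5 integrate these constraints, one scale at a time.

**Step 1: Convexity.** For a finite positive measure $\nu$ on $L^2$ of the sphere, invariant under $h\mapsto-h$, define

$$\Phi(\nu)=\sum_{k\ge0}\frac1{k!}\int e^{-\beta\|h_1+\dots+h_k\|^2}\,d\nu^{\otimes k}.$$

This is increasing in $\nu$. If $\nu$ is supported in a finite-dimensional subspace with standard Gaussian vector $G$, then

$$\Phi(\nu)=\mathbb E_G\exp\Big(\int\cos\big(\sqrt{2\beta}\,\langle G,h\rangle\big)\,d\nu(h)\Big).$$

Jensen's inequality therefore gives

$$\Phi(\mathbb E_\omega\nu_\omega)\le\mathbb E_\omega\Phi(\nu_\omega) \tag{A.6}$$

for any mixture of symmetric measures of uniformly bounded mass on that subspace. Orthogonal projection and dominated convergence extend (A.6) to $L^2$.

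It suffices to bound the part of $\Theta(\beta)$ with $|a|_\infty\le a_{\max}$, uniformly in $a_{\max}$. Group the vectors $a$ by their supports and use $\binom Nk\le N^k/k!$. The expectation of this part is then at most $\Phi(N\nu_0)$, where

$$\nu_0=\sum_{0<|a|\le a_{\max}}\operatorname{Law}(a\phi_u).$$

**Step 2: A random grid.** Let $p_a=ca^{-5/4}$ be a probability distribution on the positive integers. For a given $a$, put

$$N_a=4dN/p_a,\qquad\rho_j=2^{-j}\rho.$$

Let $H\ge0$ be the least integer with $C_0N_a\rho_H^m\le1$, where $C_0$ is the constant in (A.8) below. For $0\le j\le H$, set

$$\gamma_j=\begin{cases}c\,2^{-j/(4\kappa(d+3))},&d\ge5,\\[2pt] 1/(4m(H+1)),&d=3,4,\end{cases}$$

with $c$ chosen so that $\sum_j\gamma_j\le1/(4m)$.

For $\tau\in[0,\rho)^m$, let $\mathcal D_j$ be the family of cubes of the grid $\tau+\rho_j\mathbb Z^m$. Let $K_{a,\tau}$ consist of the points of $D$ that, for every $j\le H$, are at distance at least $\gamma_j\rho_j$ from the boundary of their cube in $\mathcal D_j$. For uniform $\tau$, each point of $D$ lies in $K_{a,\tau}$ with probability at least $1-2m\sum\gamma_j\ge1/2$.

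For $v\in\mathbb R^d$, let $\xi^{(i)}(v)$ be $v/v_i$ with its $i$th coordinate removed. Let $\nu_{a,i,\tau}$ be the image of

$$N_a\,\varphi(v)\,\mathbf 1\{\xi^{(i)}(v)\in K_{a,\tau}\}\,dv$$

under $v\mapsto a\operatorname{sign}(v_i)\phi_v$. Set it to zero if $a>a_{\max}$. These measures are symmetric. Their mixture, with $a$ drawn from $(p_a)$ and $i,\tau$ uniform, dominates $N\nu_0$.

By (A.6), it is enough to prove the claimed bound for each $\Phi(\nu_{a,i,\tau})$. Fix $a\le a_{\max}$ and $\tau$, and take $i=1$ by symmetry.

**Step 3: Cancellation in every cube.** Consider vectors $v_l=q_l(1,\xi_l)$ with $q_l\in\mathbb R\setminus\{0\}$ and $\xi_l\in K_{a,\tau}$. Put

$$F=\sum_l\operatorname{sign}(q_l)\phi_{v_l},\qquad\mu=\sum_lq_l\delta_{\xi_l}.$$

The functions $F$ and $T_1\mu$ differ by a linear function. Lemma A.1(b) gives $\|\mu\|_{H^{-s}}\le C\|F\|$.

For $Q\in\mathcal D_j$ with center $c_Q$, define

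$$V_Q=\sum_{\xi_l\in Q}v_l,\qquad |V|_Q^2=V_1^2+\rho_j^{-2}|V'-V_1c_Q|^2,\qquad\Sigma_j=\sum_{Q\in\mathcal D_j}|V_Q|_Q^2.$$

Choose a smooth cutoff $\chi_Q$ supported inside $Q$, equal to one on $Q\cap K_{a,\tau}$, whose derivatives of order $t\le d$ are at most $C(\gamma_j\rho_j)^{-t}$. Set

$$\psi(\xi)=\sum_{Q\in\mathcal D_j}\chi_Q(\xi)\Big(V_{Q,1}+\rho_j^{-2}(V_Q'-V_{Q,1}c_Q)^\top(\xi-c_Q)\Big).$$

Then $\mu(\psi)=\Sigma_j$. The supports are disjoint, so

$$\|\psi\|_{H^t}^2\le C\rho_j^m(\gamma_j\rho_j)^{-2t}\,\Sigma_j$$

for $t=0$ and $t=d$, and hence for $t=s$. By duality, $\gamma_j^{d+2}\rho_j^3\Sigma_j\le C\|F\|^2$. Multiplying by $\gamma_j$ and summing over $j$, we obtain

$$e^{-\beta a^2\|F\|^2}\le\prod_{j=0}^H\prod_{Q\in\mathcal D_j}w_Q(V_Q), \tag{A.7}$$

where $w_Q(V)=e^{-\beta_j|V|_Q^2}$ and $\beta_j=c\beta a^2\gamma_j^{d+3}\rho_j^3$.

**Step 4: The small parameter at each scale.** Put $\alpha=\kappa/d\le1/2$, and define Lebesgue exponents by

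$$1/r=1-\alpha,\qquad1/\bar r=1-2\alpha.$$

Here $\bar r=\infty$ is allowed. Young's inequality on $\mathbb R^d$ reads $\|f*g\|_{\bar r}\le\|f\|_r\|g\|_r$.

For $Q\in\mathcal D_j$, let $f_Q(v)=N_a\varphi(v)\mathbf 1\{\xi^{(1)}(v)\in Q\cap K_{a,\tau}\}$. Since $dv=|q|^m\,dq\,d\xi$, there is a constant $C_0$ such that

$$\|f_Q\|_1\le C_0N_a\rho_j^m,\qquad\|f_Q\|_r\le A_j:=C_0N_a\rho_j^{m(1-\alpha)}. \tag{A.8}$$

Put $b_j=(\int w_Q)^\alpha=(\pi/\beta_j)^{\kappa/2}\rho_j^{m\alpha}$. As $0\le w_Q\le1$,

$$\|w_Q\|_{1/\alpha}\le b_j,\qquad\|w_Q\|_{1/(2\alpha)}\le b_j^2. \tag{A.9}$$

Define

$$x_j=A_jb_j=CN\rho^m(\beta\rho^3)^{-\kappa/2}\,a^{5/4-\kappa}\,2^{-j(m-3\kappa/2)}\,\gamma_j^{-(d+3)\kappa/2}.$$

If $d\ge5$, then $m-3\kappa/2=(d-4)/4\ge1/4$, while the last factor is $C2^{j/8}$. The sum over $j$ is geometric.

If $d=3,4$, then $m=3\kappa/2$. The last two factors then have a product whose sum over $j$ is at most

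$$C(H+1)^8\le C\Lambda\ln^8(e+a).$$

Since $\kappa\ge4/3>5/4$, in both cases

$$\sum_{j=0}^Hx_j\le CX\qquad\text{uniformly in }a. \tag{A.10}$$

Let $C_2=3^{2^m}$. We take $X$ small enough that $C_2\sum_jx_j\le1/4$.

**Step 5: Induction over the scales.** For a cube $Q$ and $k\ge1$, consider the measure

$$\frac1{k!}\prod_{Q'\subsetneq Q}w_{Q'}(V_{Q'})\prod_{l=1}^kf_Q(v_l)\,dv_l,$$

where $Q'$ runs over the proper dyadic subcubes of $Q$ down to level $H$. Let $Y_Q^{(k)}$ be the density of its image under $(v_l)\mapsto\sum_lv_l$. Then $Y_Q^{(k)}\le f_Q^{*k}/k!$. Put

$$P_Q=w_QY_Q^{(1)},\qquad S_Q=w_Q\sum_{k\ge2}Y_Q^{(k)},\qquad U_Q=\sum_{k\ge3}Y_Q^{(k)}.$$

We claim that, for all $Q\in\mathcal D_j$,

$$\|U_Q\|_{\bar r}\le\eta_jA_j^2,\qquad\eta_j:=\frac14+C_2\sum_{j<i\le H}x_i\le\frac12. \tag{A.11}$$

At level $H$, we have $\|f_Q\|_1\le1$. Young's inequality gives $\|U_Q\|_{\bar r}\le A_H^2\sum_{k\ge3}1/k!\le A_H^2/4$.

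Assume (A.11) at level $j$. Since $\|Y_Q^{(2)}\|_{\bar r}\le A_j^2/2$, Hölder's inequality and (A.9) give

$$\|P_Q\|_r\le A_j,\qquad\|P_Q\|_1\le x_j,\qquad\|S_Q\|_r\le A_jx_j,\qquad\|S_Q\|_1\le x_j^2. \tag{A.12}$$

Now let $Q\in\mathcal D_{j-1}$. Distributing the vectors among its $2^m$ children $Q'$, the multinomial formula gives

$$\delta_0+\sum_{k\ge1}Y_Q^{(k)}=\mathop{\ast}_{Q'}\,(\delta_0+P_{Q'}+S_{Q'}).$$

This identity also holds separately for each number $k$ of vectors. The terms with $k\ge3$ are of two kinds.

- All the vectors lie in one child $Q'$. These terms sum to at most $U_{Q'}$.
- At least two children are occupied. There are at most $C_2$ such products, and each contains an $S$ factor or at least three $P$ factors. Estimate two factors in $L^r$ and the rest in $L^1$. By (A.12) and $x_j\le1$, each product has $L^{\bar r}$ norm at most $A_j^2x_j$.

Consequently,

$$\|U_Q\|_{\bar r}\le A_j^2(2^m\eta_j+C_2x_j)\le2^mA_j^2\,\eta_{j-1}\le A_{j-1}^2\,\eta_{j-1}.$$

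The last inequality holds because $A_{j-1}^2=2^{2m(1-\alpha)}A_j^2$ and $\alpha\le1/2$. This proves (A.11), and thus (A.12), at every level.

Finally, the integral of (A.7) factorizes over the at most $C\rho^{-m}$ cubes of $\mathcal D_0$ that meet $D$. By (A.10) and (A.12),

$$\Phi(\nu_{a,1,\tau})\le\prod_Q\big(1+\|P_Q\|_1+\|S_Q\|_1\big)\le(1+x_0+x_0^2)^{C\rho^{-m}}\le\exp(CX\rho^{-m}).\qquad\square$$

### A.6. Proof of Theorem 2.9

**Proof.**

**Step 1: Upper bound.** Let $1/\rho=\lceil n^{1/(2m+3)}\rceil$. In each cone, replace every $\mu_j$ by $\Pi_j\mu_j$. By Lemma A.2, every $g\in\mathcal G$ is within $C\rho^s$ of a fixed linear space of dimension at most $C\rho^{-m}$.

Take an orthonormal basis $(e_k)$ of this space. From the observations $(x_i,y_i)$, form

$$\hat g=\sum_k\Big(\frac1n\sum_{i=1}^ny_ie_k(x_i)\Big)e_k.$$

Each coefficient is an unbiased estimate of $\langle g,e_k\rangle$, with variance at most $1/n$. Hence

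$$\mathbb E\|\hat g-g\|^2\le C(\rho^{2s}+\rho^{-m}/n)\le Cn^{-\frac{d+2}{2d+1}}.$$

Choose $\widehat F\in\mathcal N_\Delta$ with $\|\widehat F-\hat g\|\le\operatorname{dist}(\hat g,\mathcal N_\Delta)+1/n$. Then

$$\|\widehat F-g\|\le2\|\hat g-g\|+\mathcal E(\mathcal N_\Delta)+1/n,$$

and Corollary 2.4 gives the upper bound.

**Step 2: Lower bound.** Apply Theorem 2.3 with the value of $M$ used in Appendix A.4. The set $\mathcal G_0$ is nonrandom, so the maximal risk of any procedure is at least the expectation of the average in (2.1). This gives the term $e(N,\Delta)^2$, with the stated logarithmic loss for $d\le4$.

For the statistical term, use Lemma A.3 with $1/\rho=\lceil(Cn)^{1/(2m+3)}\rceil$ and $C$ large. Since $|g_\omega|\le1/2$, the Kullback–Leibler divergence between the laws of the observations under neighboring sign vectors is at most $C'n\rho^{2m+3}\le1$.

Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\omega\in\{-1,1\}^{M_0}$ has maximal expected Hamming error at least $cM_0$. Apply it to a sign vector $\hat\omega$ minimizing $\|\widehat F-g_{\hat\omega}\|$. Since $\|g_{\hat\omega}-g_\omega\|\le2\|\widehat F-g_\omega\|$, Lemma A.3 gives

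$$\max_\omega\mathbb E\|\widehat F-g_\omega\|^2\ge c\rho^{2m+3}M_0\ge cn^{-\frac{d+2}{2d+1}}.$$

Combining the two lower bounds completes the proof. □
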